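# Higher-Order Local Metrics for Kernel Regression: The $\sqrt D$ Degree Threshold for Polynomial Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Noh, Sugiyama, Kim, Park and Lee showed that, for jointly Gaussian data, a Mahalanobis metric chosen at the query can remove the $h^2$ term of the Nadaraya-Watson bias. We determine how far this extends to polynomial targets. For Gaussian inputs in $\mathbb R^D$, any target of degree $k$ and any $J$, a bandwidth-independent metric reduces the bias of the Gaussian kernel to $O(h^{2J+2})$ at all queries outside a set of probability $C_Jk/\sqrt D$. A similar bound holds for arbitrary inputs with added Gaussian noise, within a ball whose radius is comparable to the norm of the noise. The bound is optimal up to constants for $k\ge4$, and when $k\gg\sqrt D$ even the $h^2$ term can be irremovable at nearly all queries. For standard Gaussian inputs, fixed $k\ge2$ and $D\to\infty$, we also find the exact worst-case condition number needed, which is the reciprocal of a quadrature node. All of these metrics depend on the true distribution.

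## 1 Introduction

Given independent samples $\{x_i,y_i\}_{i=1}^N$ with input density $p$ on $\mathbb R^D$, the Nadaraya-Watson (NW) estimate of the target $y(x)=\mathbb E[y|x]$ is

$$\widehat y(x)=\frac{\sum_iK(x_i,x)y_i}{\sum_iK(x_i,x)},\qquad K(x_i,x)=\frac{1}{(2\pi h^2)^{D/2}}\exp\Big(-\frac{(x_i-x)^\top A(x_i-x)}{2h^2}\Big).\tag1$$

Here $h$ is the bandwidth, and the metric $A\succ0$ has determinant one.

Noh et al. [9] choose $A$ at each query first and select $h$ afterwards. For jointly Gaussian data, their metric gives bias $O(h^4)$ wherever $\nabla p$ and $\nabla y$ are linearly independent. The proof needs a linear target, although their experiments show gains on data far from Gaussian. This leaves open which targets allow cancellation, and whether it stops after one term.

The pointwise criterion for cancelling one term is classical. The leading bias has the form $h^2\operatorname{tr}(A^{-1}B)$, and for $B\neq0$ it can vanish exactly when $B$ is indefinite. This was used in density estimation [11, 14] and in nearest neighbor classification [10]. The criterion does not say how many queries qualify. Other work tunes the bandwidth itself to a zero of the bias [13], exploits low-dimensional structure in the target [2], or changes the kernel shape with $N$ [7]. We know of no earlier guarantee for a fixed metric that covers every polynomial target or an arbitrary number of bias terms.

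In this work we prove three results.

- For Gaussian inputs and every polynomial target of degree $k$, some metric cancels the first $J$ bias terms outside a set of probability $O_J(k/\sqrt D)$. This extends to arbitrary inputs with added $\mathcal N(0,\sigma^2I)$ noise, within a ball of radius $O(\sigma\sqrt D)$ (Theorem 1).
- For Gaussian inputs and every $k\ge4$, an explicit target matches this bound, already for $J=1$ (Theorem 7). Removing one term and removing any fixed number of terms therefore have the same degree threshold.
- For standard Gaussian inputs, fixed $k\geq2$ and $D\to\infty$, the worst-case condition numbers needed for $J=1,2,3,4,\ldots$ are $2,\ 3,\ 3+\sqrt3,\ 4+\sqrt6,\ldots$. A modification of the Euclidean metric in $J+1$ dimensions suffices (Theorem 8).

Locally linear regression (LLR) has no such guarantee. Its leading bias is $\frac{h^2}2\operatorname{tr}(A^{-1}\nabla\nabla y)$ [12], which for $y=|x|^2$ is positive at every query under every metric. LLR discards the term involving $\nabla p$, and that term is what lets the NW estimator offset curvature.

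Section 2 sets up the bias expansion. Section 3 proves the existence theorem, Section 4 gives the matching example, and Section 5 determines the condition number. Section 6 concludes.

## 2 Bias Expansion under a Metric

Write $H=A^{-1}$ and $z=h^2$, and let $\xi\sim\mathcal N(0,I)$. As in [9], the bias is obtained by taking expectations separately in the numerator and denominator of Eq. (1). Our densities are positive with bounded derivatives of all orders, and our targets are polynomials. Taylor's theorem therefore gives

$$\mathrm{Bias}=\frac{\mathbb E\,(py)(x+hH^{1/2}\xi)}{\mathbb E\,p(x+hH^{1/2}\xi)}-y(x)=\sum_{j=1}^J\beta_j(H)z^j+O(z^{J+1}).\tag2$$

With $\Delta_H=\operatorname{tr}(H\nabla\nabla)$, the coefficients are those of the formal series

$$\sum_{j\ge1}\beta_j(H)z^j=\frac{e^{z\Delta_H/2}(py)(x)}{e^{z\Delta_H/2}p(x)}-y(x).\tag3$$

In particular,

$$\beta_1(H)=\tfrac12\operatorname{tr}(H\nabla\nabla y)+(\nabla\log p)^\top H\nabla y.\tag4$$

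We use three facts, which follow from Eq. (3), the chain rule, and completing the square, respectively.

- **(F1)** $\beta_j$ is a homogeneous polynomial of degree $j$ in $H$. It is polynomial in the derivatives of $p/p(x)$ and linear in those of $y-y(x)$, of orders at most $2j$.
- **(F2)** For $T\in\mathbb R^{D\times n}$, the value $\beta_j(T\Lambda T^\top)$ equals the coefficient $\beta_j(\Lambda)$ of the restricted functions $p(x+Tt)$ and $y(x+Tt)$ at $t=0$.
- **(F3)** If $p$ is standard Gaussian, then $y(x)+\mathrm{Bias}$ is the mean of $y$ under $\mathcal N\big((I+zH)^{-1}x,\ I-(I+zH)^{-1}\big)$.

We say that $H\succ0$ *cancels $J$ terms* at $x$ if $\beta_1(H)=\dots=\beta_J(H)=0$. By (F1), rescaling $H$ does not affect this, so we may ignore the determinant constraint. Let $\mathcal F_J$ be the set of queries at which no metric cancels $J$ terms.

Cancellation improves the rate of convergence. Suppose that $x\notin\mathcal F_J$ and that the conditional variance of the output is bounded. Under a cancelling metric, $N^{-1}\sum_iK(x_i,x)(y_i-y(x))$ has mean $O(h^{2J+2})$ and variance $O(1/(Nh^D))$, while $N^{-1}\sum_iK(x_i,x)\to p(x)$. Taking $h=N^{-1/(4J+4+D)}$ gives

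$$|\widehat y(x)-y(x)|^2=O_P\big(N^{-(4J+4)/(4J+4+D)}\big).$$

Finally, continuous functions $f_1,\dots,f_J$ on a box in $\mathbb R^J$ satisfy the *sign condition* if each $f_j$ is negative on the face where the $j$th coordinate is smallest and positive on the opposite face. The Poincaré–Miranda theorem states that they then have a common zero.

## 3 Metrics for Polynomial Targets

### 3.1 Existence of a Cancelling Metric

**Theorem 1:** *For all $J\ge1$ and $R\ge1$ there is a constant $C(J,R)$ with the following property. Let $X=X_0+\sigma G$, where $\sigma>0$, $G\sim\mathcal N(0,I_D)$, and $X_0$ is independent of $G$ with an arbitrary distribution. For every polynomial target of degree at most $k$, where $k\ge1$, and every $\mu\in\mathbb R^D$,*

$$\mathbb P\big(X\in\mathcal F_J,\ |X-\mu|\le R\sigma\sqrt D\big)\le C(J,R)\frac{k}{\sqrt D}.\tag5$$

*In particular, $\mathbb P(X\in\mathcal F_J)\le C_Jk/\sqrt D$ for every nondegenerate Gaussian input.*

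For example, if $X_0$ has any distribution on $[-1,1]^D$, the ball with $\mu=0$ and $R=2+1/\sigma$ has probability at least $1-1/D$.

We may assume that $\sigma=1$, $\mu=0$, and $y$ is nonconstant. Put $\eta=D^{-1/2}$, and at a query $x$ put

$$g=-\nabla\log p,\qquad \nu=\nabla y/|\nabla y|,\qquad \rho=g^\top\nu/|g|.$$

For a function of $t\in\mathbb R^n$, let $\|\cdot\|_*$ denote the largest absolute value of its Taylor coefficients at $0$ of order at most $2J$.

The theorem follows from two propositions. The first says that, along a few random directions, the problem resembles the *model*

$$p_0(t)=e^{-U^\top t-|t|^2/2},\qquad y_0(t)=V^\top t+\tfrac\rho2|t|^2,\tag6$$

where $(U_i,V_i)$, $i\le n$, are independent pairs of standard normal variables with correlation $\rho$. The second solves the model in a way that survives perturbation.

**Proposition 2:** *Fix $J,R,n$ and $\varepsilon>0$. Outside a set of probability $C(J,R,n,\varepsilon)k\eta$, every $x$ with $\eta|x|\le R$ has $g\ne0$, $\nabla y\ne0$, and the following property. Let $\mathbf Z$ be a $D\times n$ standard Gaussian matrix, and set $T=\mathbf Z/|g|$, $U=\mathbf Z^\top g/|g|$ and $V=\mathbf Z^\top\nu$. With probability at least $1-\varepsilon$,*

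$$\Big\|\frac{p(x+Tt)}{p(x)}-p_0\Big\|_*\le\varepsilon,\qquad\Big\|\frac{|g|}{|\nabla y|}\big(y(x+Tt)-y(x)\big)-y_0\Big\|_*\le\varepsilon.\tag7$$

**Proposition 3:** *For each $J$ there are $n$, $\varepsilon_0>0$, and a continuous map $s\mapsto\Lambda(s)$ from a box in $\mathbb R^J$ to positive diagonal $n\times n$ matrices, with the following property. For every $\rho\in[-1,1]$, with probability greater than $\varepsilon_0$ over $(U,V)$, the functions $\beta_j(\Lambda(s))$ satisfy the sign condition for all smooth pairs $(\tilde p,\tilde y)$ with $\tilde p(0)=1$, $\|\tilde p-p_0\|_*\le\varepsilon_0$ and $\|\tilde y-y_0\|_*\le\varepsilon_0$.*

**Proof of Theorem 1:** Apply Proposition 2 with the $n$ and $\varepsilon_0$ of Proposition 3. At a nonexceptional $x$, the two events have probabilities summing to more than one, so some $\mathbf Z$ belongs to both. By (F1) and (F2), the functions

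$$s\mapsto\beta_j\big(T\Lambda(s)T^\top+\gamma I\big)$$

satisfy the sign condition at $\gamma=0$. By compactness they still do for some $\gamma>0$. A common zero gives a positive definite matrix that cancels $J$ terms, which proves Eq. (5).

By (F2), the existence of such a matrix is invariant under invertible affine maps. For a Gaussian input we can therefore take $X=G$ and $R=2$, and use $\mathbb P(|G|>2\sqrt D)\le1/D$. ∎

### 3.2 Cancellation in the Model

**Proof of Proposition 3:** Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $d_i=z\lambda_i/(1+z\lambda_i)$. By (F3), the kernel-weighted law of $t_i$ in the model is $\mathcal N(-U_id_i,d_i)$. The bias is thus $\sum_i[-U_iV_id_i+\frac\rho2(d_i+U_i^2d_i^2)]$. Expanding in $z$ gives

$$(-1)^j\beta_j(\Lambda)=\sum_{i=1}^nc_j(U_i,V_i)\lambda_i^j,\qquad c_j(u,v)=uv-\tfrac\rho2+\tfrac\rho2(j-1)u^2.\tag8$$

Write $v=\rho u+\sqrt{1-\rho^2}\,u'$ with $u,u'$ independent standard normal. Then

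$$c_j=\tfrac\rho2\big((j+1)u^2-1\big)+\sqrt{1-\rho^2}\,uu'.$$

For each $\rho$, the numbers $c_1,\dots,c_J$ can be made all positive, and also all negative. If $|\rho|<1$, take $u=1$ and $u'$ large of either sign. If $|\rho|=1$, take $u=0$ or $u=1$. By continuity and compactness of $[-1,1]$, there are $L\ge1$ and $\pi_1>0$, depending only on $J$, such that both events

$$E_\pm=\{|u|,|v|\le L\ \text{ and }\ L^{-1}\le\pm c_j\le L\text{ for all }j\le J\}$$

have probability at least $\pi_1$ for every $\rho$.

Let $S=2L^2$, and let $M$ be a large integer. Divide the coordinates into groups $l=0,\dots,J$ of sizes $n_l=M^{(J(J+1)-l(l+1))/2}$, and let $n=\sum_ln_l$. For $s\in[S^{-1},S]^J$, give every coordinate of group $l$ the eigenvalue $\lambda_{(l)}=M^ls_1\cdots s_l$. Then

$$\frac{n_l\lambda_{(l)}^j}{n_{l-1}\lambda_{(l-1)}^j}=M^{j-l}s_l^j,$$

so groups $j-1$ and $j$ dominate the $j$th coefficient.

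With probability at least $\pi_1^n$, all pairs in even groups lie in $E_+$ and all pairs in odd groups lie in $E_-$. Eq. (8) then gives

$$\frac{\beta_j(\Lambda(s))}{n_{j-1}\lambda_{(j-1)}^j}=\alpha_j's_j^j-\alpha_j+O_J(1/M),\qquad\alpha_j,\alpha_j'\in[L^{-1},L].$$

The main term is at least $L$ when $s_j=S$, and at most $-1/(2L)$ when $s_j=1/S$. Fix $M$ so that the error is below $1/(4L)$. The parameters $(\rho,U,V,s)$ now range over a bounded set. By (F1), the signs persist under perturbations of a fixed size $\varepsilon_0$, which we take smaller than $\pi_1^n$. ∎

### 3.3 Reduction to the Model

Let $\mathbb P_x$ and $\mathbb E_x$ denote conditioning on $X=x$. Bayes' formula gives

$$p(x+u)/p(x)=\mathbb E_x\,e^{-u^\top G-|u|^2/2}.\tag9$$

Consequently $g=\mathbb E_xG$, and the conditional covariance of $G$ is $\Sigma=I-\nabla g$. Proposition 2 rests on one lemma about the density and one about the target. Both are proved in Section 3.4.

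**Lemma 4:** *For every distribution of $X_0$, $\ \mathbb E\|\Sigma(X)\|_F^2\le7D^{3/2}$.*

**Lemma 5:** *Let $Z\sim\mathcal N(0,I_D)$ be independent of $(X_0,G)$, let $\nu=\nu(X)$, and let $0<\delta\le1$. Except with probability $C_Jk\eta/\delta$,*

$$\Big\|\frac{y(X+\eta tZ)-y(X)}{\eta|\nabla y(X)|}-(Z^\top\nu)\,t-\frac{\eta\,G^\top\nu}2\,t^2\Big\|_*\le\delta\,(1+|Z^\top\nu|).\tag{10}$$

**Proof of Proposition 2:** Call $x$ *$\delta$-regular* if $\nabla y(x)\ne0$ and

- **(R1)** $\eta^2\|\Sigma(x)\|_F\le\delta$;
- **(R2)** $\mathbb E_x(\eta^2|G|^2-1)^{4J}\le\delta$;
- **(R3)** with $\mathbb P_x$-probability at least $1-\delta$, Eq. (10) holds and $\eta|X_0^\top G|\le\delta|X_0|$.

Unconditionally, $\mathbb E(\eta^2|G|^2-1)^{4J}\le C_J\eta^{4J}$, and the last inequality in (R3) fails with probability at most $\eta^2/\delta^2$. Together with the two lemmas, Markov's inequality shows that $X$ is $\delta$-regular except with probability $C_Jk\eta/\delta^3$.

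Consider any sequence of problems and $\delta$-regular points with $\eta|x|\le R$ and $\eta\le\delta\to0$. We show that both norms in Eq. (7) tend to zero in probability. It follows that one fixed $\delta=\delta(J,R,n,\varepsilon)$ works whenever $\eta\le\delta$. For $\eta>\delta$ the proposition is trivial with $C\ge1/\delta$. All limits below are under $\mathbb P_x$.

*Size of the score.* By (R2), $\eta|G|\to1$ in probability, with bounded $8J$th moment. By (R3) and $|X_0|\le|x|+|G|$,

$$\eta^2x^\top G=\eta^2|G|^2+\eta^2X_0^\top G\to1$$

in probability. This variable is dominated by $R\eta|G|$, so its mean $\eta^2x^\top g$ also tends to one. Hence $q=\eta^2|g|^2$ satisfies

$$R^{-2}-o(1)\le q\le1+o(1).$$

*Reduction to one direction.* Taylor coefficients of bounded order in $n$ variables are fixed linear combinations of those along finitely many lines through $0$. Also, $\mathbf Zv$ is standard Gaussian for each unit vector $v$. We may therefore take $n=1$ and $\mathbf Z=Z$. We work with the step $\eta tZ$ and replace $t$ by $t/\sqrt q$ at the end.

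*The target.* Let $a=\eta(G-g)$, and let $a'$ be an independent copy. By (R1),

$$\mathbb E_x(a^\top v)^2\le\delta\ \text{ for unit }v,\qquad\mathbb E_x(a^\top a')^2=\eta^4\|\Sigma\|_F^2\le\delta^2.\tag{11}$$

Thus $\eta G^\top\nu=\rho\sqrt q+o_P(1)$. Substituting this in Eq. (10) and rescaling shows that the second norm in Eq. (7) tends to zero.

*The density.* By Eq. (9),

$$\frac{p(x+\eta tZ)}{p(x)}=\exp\Big(-\sqrt q\,Ut-\frac{\eta^2|Z|^2}2t^2\Big)\sum_{j\ge0}\frac{(-t)^j}{j!}m_j,\qquad m_j=\mathbb E_x[(Z^\top a)^j\mid Z].$$

We use the two-copy argument of Diaconis and Freedman [3]. Let $q'=\max(1-q,0)$, and let $\bar m_j$ be the $j$th moment of $\mathcal N(0,q')$. By Eq. (11),

$$|a|^2=\eta^2|G|^2-2\eta g^\top a-q=q'+o_P(1),\qquad a^\top a'=o_P(1).$$

For $j\le2J$ we have $\mathbb E_Z(m_j-\bar m_j)^2=\mathbb E_x\Psi$, where

$$\Psi=\mathbb E_Z\big[((Z^\top a)^j-\bar m_j)((Z^\top a')^j-\bar m_j)\big].$$

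This is a polynomial in $(|a|^2,|a'|^2,a^\top a')$ with bounded coefficients, and it vanishes at $(q',q',0)$. It is bounded in absolute value by $C_J(1+|a|)^{2J}(1+|a'|)^{2J}$, so it is uniformly integrable by (R2). Therefore $m_j-\bar m_j\to0$ in probability.

Since $\eta^2|Z|^2\to1$, the density ratio is within $o_P(1)$ of $\exp(-\sqrt q\,Ut-qt^2/2)$ in $\|\cdot\|_*$. Rescaling completes the proof. ∎

### 3.4 Estimates for the Density and the Target

**Proof of Lemma 4:** All derivatives of $\log p$ are polynomials in conditional moments of $G$, so they have finite moments of every order. For any polynomial $\phi$ in these derivatives, integration by parts is therefore valid and gives

$$\mathbb E[g^\top\nabla\phi]=\mathbb E\Delta\phi=\mathbb E[(|G|^2-D)\phi],$$

where $\Delta$ is the Laplacian. As $g$ is a gradient, $\frac12\Delta|g|^2=\|\nabla g\|_F^2+g^\top\nabla\operatorname{div}g$. Using $\operatorname{div}g=D-\operatorname{tr}\Sigma$, we obtain

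$$\mathbb E\|\nabla g\|_F^2=\mathbb E\big[(|G|^2-D)(\tfrac12|g|^2+\operatorname{tr}\Sigma)\big].$$

The second factor lies between $0$ and $\mathbb E[|G|^2\mid X]$. By Cauchy–Schwarz, the right side is at most $\sqrt{2D(D^2+2D)}\le\sqrt6D^{3/2}$. Finally, $\|\Sigma\|_F^2\le2D+2\|\nabla g\|_F^2$. ∎

Lemma 5 adapts Kane's relative anticoncentration argument [4], which Kelley and Meka [6] iterated to control higher derivatives. Kane's inequality carries a factor $k^2$. To obtain the factor $k$, we use a classical weak-type estimate (compare [8]) and include its proof.

**Lemma 6:** *If $f$ is a univariate polynomial of degree at most $k$, then $\{u\in\mathbb R:|f'(u)|>\lambda|f(u)|\}$ has length at most $4\pi k/\lambda$.*

**Proof:** Assume $f\neq0$. Write $f'/f=\phi_1+\phi_2$, where $\phi_1(u)=\sum1/(u-\zeta)$ runs over the $k_1$ zeros with $\operatorname{Im}\zeta\le0$. The function $\omega=2i\phi_1/\lambda$ has nonnegative real part in the upper half-plane. Hence the rational function $\psi=\omega/(1+\omega)$ has no pole in the closed upper half-plane, and $\psi(u)=2ik_1/(\lambda u)+O(|u|^{-2})$.

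Cauchy's theorem gives $\int_{\mathbb R}\operatorname{Re}\psi=2\pi k_1/\lambda$. Moreover $\operatorname{Re}\psi\ge0$, and $\operatorname{Re}\psi\ge\frac12$ where $|\omega|\ge1$. So $\{|\phi_1|\ge\lambda/2\}$ has length at most $4\pi k_1/\lambda$. Conjugation gives the corresponding bound for $\phi_2$. ∎

**Proof of Lemma 5:** Conditioning on $X_0$ and translating $y$, we may assume $X=G$. Consider the generators of rotation and dilation,

$$\mathcal R=\eta(Z^\top\nabla_G-G^\top\nabla_Z),\qquad\mathcal E=\eta^2(G^\top\nabla_G+Z^\top\nabla_Z).$$

They commute and preserve the space of polynomials $Q(G,Z)$ of degree at most $k$. We claim that for such $Q$ and $0<\epsilon\le1$,

$$\mathbb P(|\mathcal RQ|>\epsilon|Q|)+\mathbb P(|\mathcal EQ|>\epsilon|Q|)\le Ck\eta/\epsilon.\tag{12}$$

Put $\lambda=\epsilon/\eta$. We may assume $\lambda\ge2k$.

For $\mathcal R$, let $\phi(\theta)=Q(G\cos\theta+Z\sin\theta,\ Z\cos\theta-G\sin\theta)$. For each $\theta$, the pair $(\phi,\eta\phi')$ has the law of $(Q,\mathcal RQ)$. With $u=\tan(\theta/2)$, we have $\phi=f(u)/(1+u^2)^k$ and $\deg f\le2k$. For $|u|\le1$ this gives $|\phi'/\phi|\le|f'/f|+k$. Averaging over $\theta\in[-\pi/2,\pi/2]$ and applying Lemma 6 bounds the first probability by $32k/\lambda$.

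For $\mathcal E$, condition on the direction of $(G,Z)$. Its length $r$ has a $\chi_{2D}$ density, which is bounded by an absolute constant, and $\mathbb P(\eta r>2)\le1/D$. Along the ray, $Q=f(r)$ and $\mathcal EQ=\eta^2rf'(r)$. Lemma 6 bounds the second probability by $Ck/\lambda+1/D$. This proves Eq. (12).

Now take $Q=y(G)$, so that

$$\mathcal RQ=\eta|\nabla y|\,Z^\top\nu,\qquad\mathcal EQ=\eta|\nabla y|\cdot\eta G^\top\nu.$$

Apply Eq. (12) to each $\mathcal R^i\mathcal E^lQ$ with $1\le i+l<2J$. Except with probability $C_Jk\eta/\epsilon$, we have $\eta|G|\le2$ and

$$|\mathcal R^i\mathcal E^lQ|\le\epsilon\,(|\mathcal RQ|+|\mathcal EQ|)\qquad(2\le i+l\le2J).$$

A rotation by $\arctan(\eta t)$ followed by a dilation by $\sqrt{1+\eta^2t^2}$ sends $G$ to $G+\eta tZ$. Hence

$$y(G+\eta tZ)=\exp\Big(\frac{\arctan(\eta t)}\eta\,\mathcal R+\frac{\log(1+\eta^2t^2)}{2\eta^2}\,\mathcal E\Big)Q.$$

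The two scalar functions in the exponent differ from $t$ and $t^2/2$ by at most $\eta^2$ in $\|\cdot\|_*$. Expanding the exponential bounds the left side of Eq. (10) by $C_J'(\epsilon+\eta^2)(2+|Z^\top\nu|)$, where $C_J'\ge1$.

Choose $\epsilon=\delta/(4C_J')$. If $\eta^2\le\epsilon$, this gives Eq. (10). Otherwise $k\eta/\epsilon\geq1$, and there is nothing to prove. ∎

## 4 A Target That Defeats Every Metric

The following example shows that the order $k/\sqrt D$ in Theorem 1 cannot be improved.

**Theorem 7:** *Let $X\sim\mathcal N(0,I_D)$, $k\ge4$, $\ell=\lfloor k/2\rfloor$, and*

$$y(x)=\Big(|x|^2-D+\frac{\ell-1}2\Big)^\ell.$$

*Then, for an absolute constant $c>0$,*

$$\mathbb P(X\in\mathcal F_1)\ge\max\Big\{c\min\Big(1,\frac k{\sqrt D}\Big),\ 1-\frac{8D}{(\ell-1)^2}\Big\}.$$

**Proof:** Put $u=|x|^2-D+(\ell-1)/2$. Eq. (4) gives

$$\beta_1(H)=\ell u^{\ell-1}\operatorname{tr}H+2\ell u^{\ell-2}(\ell-1-u)\,x^\top Hx.$$

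When $0<u<\ell-1$, both terms are positive for every $H\succ0$. Thus $\mathcal F_1$ contains the shell $\big||x|^2-D\big|<(\ell-1)/2$.

By Stirling's formula, the $\chi^2_D$ density is at least $c'/\sqrt D$ on $[D,D+\sqrt D]$. Since $(\ell-1)/2\ge k/10$, the first bound follows. The second is Chebyshev's inequality. ∎

As $\mathcal F_1\subset\mathcal F_J$, Theorems 1 and 7 show that for Gaussian inputs, every fixed $J$ and all $k\ge4$,

$$\sup_{\deg y\le k}\mathbb P(X\in\mathcal F_J)\asymp_J\min\Big(1,\frac k{\sqrt D}\Big).$$

## 5 Shape of the Metric

The metric in Theorem 1 may be badly conditioned. For fixed degree, we can determine exactly how much anisotropy is needed.

For odd $J$, take the Gauss–Legendre rule on $[0,1]$ with $(J+1)/2$ nodes. For even $J$, take the Gauss–Radau rule with $J/2+1$ nodes, one of them at $1$. Each rule has positive weights, has nodes in $(0,1]$, and integrates polynomials of degree at most $J$ exactly. Let $u_J$ be its smallest node, and put $\kappa_J=1/u_J$. The first values are

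$$\kappa_1=2,\qquad\kappa_2=3,\qquad\kappa_3=3+\sqrt3,\qquad\kappa_4=4+\sqrt6.$$

**Theorem 8:** *Fix $J$, $k$ and $\varepsilon>0$. Let the inputs and the query $x$ have law $\mathcal N(0,I_D)$, and let $D\to\infty$.*

*(a) With probability tending to one, uniformly over polynomial targets of degree at most $k$, some metric with condition number at most $\kappa_J+\varepsilon$ cancels $J$ terms at $x$. It can be chosen as a multiple of the identity plus a matrix of rank at most $J+1$.*

*(b) For $y=|x|^2$, with probability tending to one, every metric that cancels $J$ terms at $x$ has condition number at least $\kappa_J-\varepsilon$.*

### 5.1 Construction from a Quadrature Rule

**Proof of (a):** Consider any sequence of nonconstant targets, normalized by $\mathbb Ey=0$ and $\mathbb Ey^2=1$. Series in $z$ are taken modulo $z^{J+1}$, and $O_P$ bounds on a series refer to its coefficients.

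*Step 1: nodes.* For any small $\varepsilon'>0$, there are distinct $\lambda_1,\dots,\lambda_J\in(u_J-\varepsilon',1+\varepsilon')$ and weights $w_i>0$ such that $\sum_iw_i\lambda_i^j=1/(j+1)$ for $0\le j\le J$.

Indeed, the rule above has $n_0\le J$ nodes, and $2n_0>J$. The derivative of these moments with respect to its nodes and weights is surjective, because a polynomial of degree at most $J$ with $n_0$ double zeros vanishes. We can therefore add $J-n_0$ nodes of small weight and restore the moments by the implicit function theorem.

The moment equations say that

$$\sum_{i=1}^J\frac{w_i}{(1+z\lambda_i)^2}=\frac1{1+z}\pmod{z^{J+1}}.\tag{13}$$

*Step 2: coordinates.* Realize the query as $x=\mathbf Za^*$, where $a_i^*=\sqrt{w_i}$ and $\mathbf Z$ is a $D\times J$ standard Gaussian matrix. Put $\Gamma=\eta(\mathbf Z^\top\mathbf Z)^{1/2}=I+O_P(\eta)$. The columns $e_1,\dots,e_J$ of $\eta\mathbf Z\Gamma^{-1}$ are orthonormal. Add a unit vector $e_0$ orthogonal to them, so that the columns of $\Theta=(e_0,\dots,e_J)$ span a space containing $\nabla y(x)$. Define

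$$F(a,r,v)=\Big[e^{(\frac{1-|a|^2}2+\eta r)\Delta}y\Big](\mathbf Za+\Theta v),\qquad(a,r,v)\in\mathbb R^J\times\mathbb R\times\mathbb R^{J+1}.$$

This is a polynomial of degree at most $k$, and we claim that its coefficients are $O_P(1)$.

For a polynomial $f$ of degree at most $k$, the Hermite expansion gives $\mathbb E\|\nabla^lf\|_F^2\le k^l\,\mathbb Ef^2$, where $\nabla^lf$ is the tensor of $l$th derivatives. Since $|\eta\Delta f|\le\|\nabla^2f\|_F$, the polynomial $f=e^{\eta r\Delta}y$ has $L^2$ norm at most $e^{k|r|}$. For $|a|<1$,

$$\big[e^{\frac{1-|a|^2}2\Delta}\nabla^lf\big](\mathbf Za)=\mathbb E\big[\nabla^lf(\mathbf Za+\sqrt{1-|a|^2}\,\xi)\mid\mathbf Z\big].$$

The argument on the right is standard Gaussian, so this tensor has Frobenius norm $O_P(1)$. That norm bounds every $l$th $v$-derivative of $F$ at $(a,r,0)$, because $\Theta$ has orthonormal columns. Interpolation on a finite grid in $(a,r)$ proves the claim.

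At the point $(a^*,0,0)$, put

$$\omega_0=\partial_{v_0}F=e_0^\top\nabla y(x),\qquad\omega_1=\partial_rF=\eta\Delta y(x).$$

At the same point, $\nabla_aF=\mathbf Z^\top\nabla y-a^*\Delta y$ is $O_P(1)$. Hence $e_i^\top\nabla y=\omega_1a_i^*+O_P(\eta)$ for $i\ge1$, and so

$$\omega_0^2+\omega_1^2=|\nabla y(x)|^2+O_P(\eta).$$

The Carbery–Wright inequality [1] states that a nonzero polynomial $f$ of degree at most $d$ in standard Gaussian variables satisfies $\mathbb P(|f|\le u\|f\|_2)\le Cd\,u^{1/d}$. We apply it to $|\nabla y|^2$, whose mean is at least one by the Poincaré inequality. This gives $(\omega_0^2+\omega_1^2)^{-1}=O_P(1)$.

*Step 3: the metric.* Let $H$ be the identity on the orthogonal complement of $e_0,\dots,e_J$. On their span, let it have the matrix

$$\begin{pmatrix}1&\eta\tau^\top\\ \eta\tau&\operatorname{diag}(\lambda_i+\eta\tau_i')\end{pmatrix},\qquad\tau,\tau'\in\mathbb R^J.\tag{14}$$

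All estimates below are uniform for bounded $\tau,\tau'$. Write the mean in (F3) as $\mathbf Za+v_0e_0$. Its defining equations are

$$(1+z)v_0+z\tau^\top\Gamma a=0,\qquad z\eta^2v_0\tau+\big(I+z\operatorname{diag}(\lambda_i+\eta\tau_i')\big)\Gamma a=\Gamma a^*.$$

With $\Omega=\operatorname{diag}\big((1+z\lambda_i)^{-1}\big)$, they give

$$a=\Gamma^{-1}\Omega\Gamma a^*-\eta z\,\Omega^2\operatorname{diag}(\tau')a^*+O_P(\eta^2),$$

$$v_0=-\frac z{1+z}\sum_i\frac{\sqrt{w_i}\,\tau_i}{1+z\lambda_i}+O_P(\eta).\tag{15}$$

Set $r=\big(|a|^2-(1+z)^{-1}\big)/(2\eta)$. Eq. (13) removes the part of order $1/\eta$, leaving

$$r=r^0(z)-z\sum_i\frac{w_i\tau_i'}{(1+z\lambda_i)^3}+O_P(\eta).\tag{16}$$

Here $r^0=O_P(1)$ does not depend on $(\tau,\tau')$, and $r^0(0)=0$.

The covariance in (F3) is $\frac z{1+z}I+\Theta W\Theta^\top$, where $W=W^0(z)+O(\eta)$. The matrix $W^0$ does not depend on $(\tau,\tau')$, and $W^0(0)=0$. Our choice of $r$ makes $\frac{1-|a|^2}2+\eta r=\frac z{2(1+z)}$, so

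$$y(x)+\mathrm{Bias}=\big[e^{\frac12\operatorname{tr}(W\nabla_v\nabla_v)}F\big]\big(a,r,(v_0,0,\dots,0)\big).\tag{17}$$

*Step 4: solving the equations.* By the Vandermonde determinant, each of the two linear terms in Eqs. (15) and (16) can be made equal to any series without constant term. Given $s\in\mathbb R^J$, choose $\tau$ and $\tau'$ so that they equal $\omega_0\sum_js_jz^j$ and $\omega_1\sum_js_jz^j$, respectively. Since $a=\Omega a^*+O_P(\eta)$, the coefficient of $z^j$ in Eq. (17) is

$$\beta_j=(\omega_0^2+\omega_1^2)\,s_j+P_j(s_1,\dots,s_{j-1})+O_P(\eta),$$

where $P_j$ is a polynomial of bounded degree with $O_P(1)$ coefficients.

For any prescribed failure probability, choose constants $S_1,\dots,S_J$ successively large. The sign condition then holds on $\prod_j[-S_j,S_j]$ for all large $D$, except with that probability. At a common zero, every eigenvalue of $H$ is within $O_P(\eta)$ of $\{1,\lambda_1,\dots,\lambda_J\}$, and $H^{-1}-I$ has rank at most $J+1$. Taking $\varepsilon'$ small proves (a). ∎

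### 5.2 Lower Bound on the Condition Number

The test polynomial below is of the kind used in the Chebyshev–Markov moment problem [5].

**Proof of (b):** Scale $H$ so that its largest eigenvalue is one. Let $\lambda_1,\dots,\lambda_D$ be its eigenvalues, and let $x_i$ now denote the coordinates of $x$ in its eigenbasis. By (F3),

$$(-1)^j\beta_j=\sum_i\big((j+1)x_i^2-1\big)\lambda_i^j.$$

If $J$ terms cancel, then every polynomial $P$ of degree at most $J$ satisfies

$$\sum_ix_i^2P(\lambda_i)=\sum_i\bar P(\lambda_i)+P(0)(|x|^2-D),\qquad\bar P(\lambda)=\int_0^1P(\lambda u)\,du.\tag{18}$$

Let $Q(u)$ be the product of $(u-u')^2$ over the quadrature nodes $u'\notin\{u_J,1\}$, multiplied by $1-u$ when $J$ is even. It has degree $J-1$, it is nonnegative on $[0,1]$, and $Q(0)>0$. Hence $\bar Q\ge c_J>0$ on $[0,1]$.

The polynomial $P_0=(u-u_J)Q$ vanishes at every node, so $\int_0^1P_0=0$. It is nonpositive on $[0,u_J]$ and nonnegative on $[u_J,1]$. Therefore $\bar P_0\le0$ on $[0,1]$.

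Suppose that all $\lambda_i\ge u_J+\varepsilon'$, and put $P=P_0-\varepsilon'Q$ in Eq. (18). The left side is nonnegative, so

$$0\le-c_J\varepsilon'D+|P(0)|\,\big||x|^2-D\big|.$$

This event does not involve $H$, and its probability tends to zero for each fixed $\varepsilon'>0$. ∎

### 5.3 Reading the Metric

A standard Gaussian query has $|x|^2\approx D$. Under the Euclidean metric, the kernel-weighted inputs have mean squared norm about $D(1-h^2+\cdots)$, so the weights pull them inside the sphere near which the data lie.

Under Eq. (14), their mean squared norm is about

$$D\Big[\sum_i\frac{w_i}{(1+h^2\lambda_i)^2}+\frac{h^2}{1+h^2}\Big].$$

By Eq. (13), this equals $D$ through order $h^{2J}$. The main part of the metric is thus determined without the target, which enters only through a correction of size $D^{-1/2}$. For $J=1$, the modified subspace is the plane of $\nabla p$ and $\nabla y$ used in [9].

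## 6 Conclusions

The Gaussian calculation of Noh et al. extends to nonlinear targets, to Gaussian-smoothed inputs, and to any fixed number of bias terms. For Gaussian inputs, cancellation is guaranteed at almost all queries, as $D\to\infty$, for every polynomial target of degree $k$ if and only if $k=o(\sqrt D)$. For fixed $k\geq2$ and whitened Gaussian inputs, the worst-case condition number needed for $J$ terms is $\kappa_J$.

Like the existence theorem in [9], these results use the true density and target. We have not bounded the cost of estimating the metric. The bias expansion is for $h\to0$ at a fixed query, and its remainder is not claimed to be uniform in $D$. The constant in Theorem 1 is not optimized, and we do not claim that the bound is sharp for $k\le3$.
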